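\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathcal E}
\newcommand{\J}{\mathcal J}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dv}{\operatorname{div}}

\begin{document}

\title{Consistent Self-Supervised Graphs via Anchor-Independent $\mathcal O(n)$ Bipartite Laplacians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
Anchors make graph convolution and spectral clustering linear in the number $n$ of samples, and self-supervised models such as AnchorGAE relearn both the anchors and the features from their own graph. The known consistency results for anchor graphs do not cover this practice, since they need random anchors, wide neighborhoods and fixed features. The learned graphs are in fact observed to collapse. We show that two small changes make the graph essentially independent of its anchors: all samples share one regularization parameter, and the sparse bipartite graph that results is left unweighted. For data on a compact $d$-dimensional manifold, we prove that each low eigenvalue of this graph differs from that of the weighted Laplace--Beltrami operator by at most a constant times the \emph{objective value of the anchor problem}, plus a boundary term if there is a boundary. No randomness, spacing or bandwidth condition is imposed on the anchors. The same holds for the Gaussian anchor graph, however small its bandwidth. For finite samples we obtain the rate $(\log n/n)^{2/(d+4)}$ with $\mathcal O(n)$ edges, simultaneously for all regular anchor sets and all encoders of bounded geometry, so both may be trained on the same data. Exact examples show that neither change can be dropped.
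\end{abstract}
\begin{IEEEkeywords}
Anchors, Bipartite Graph, Spectral Convergence, Self-Supervised Learning, Efficient Clustering.
\end{IEEEkeywords}}
\maketitle

\section{Introduction}
When data come without a graph, graph-based clustering has to build one. Anchor-based methods \cite{Liu,LSC} connect every sample to a few of $m\ll n$ representative points and let information travel through them. This removes the quadratic cost, but it introduces a choice that has nothing to do with the clusters: \textbf{the graph depends on where the anchors are placed}.

The dependence matters most when the anchors are learned. AnchorGAE, due to Zhang, Shi, Zhang and Li \cite{AnchorGAE}, obtains anchors and edges from one regularized problem, trains an encoder on the resulting graph, and repeats both steps on the new features. Its authors assume that an ideal set of anchors can reproduce the connectivity of the data. They also report that the graph falls apart into tiny groups after a few rounds. They relate this collapse to the edge weights becoming uniform, and they counter it by enlarging the neighborhoods.

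Existing theory cannot say which anchors are ideal. \textbf{Learned anchors are not random}, and with three or four of them per sample no law of large numbers averages out their arrangement. Moreover, \textbf{learned features depend on the samples} from which the graph is built.

The question of this paper is \textit{whether a sparse bipartite graph can represent the data correctly \textbf{whatever the learning procedure does to the anchors}}. The answer is yes. Our contributions are the following.
\begin{itemize}
\item We define a bipartite Laplacian whose spectral error is at most a constant times the objective of the anchor problem, for arbitrary anchors on the data manifold (Theorem \ref{thm:main}). Thus every anchor set with a small objective is ideal.
\item We prove a finite-sample bound that holds simultaneously for all regular anchor sets and all encoders of bounded geometry (Theorem \ref{thm:sample}). It therefore covers every round of a self-supervised loop within that class. For encoders that are only Lipschitz, we give a deterministic bound against collapse (Theorem \ref{thm:lip}).
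\item We show that uniform weights are not themselves harmful. Among monotone weightings of our sparse graph, only the constant one is independent of the anchors. A fixed number of neighbors, in contrast, permits a complete collapse (Section \ref{sec:examples}).
\end{itemize}

\section{Preliminary and Related Work}
This section fixes the data model and reviews the closest results.

\subsection{Preliminary}
Let $M\subset\R^D$ be a compact smooth submanifold of dimension $d\ge1$. It may be disconnected and may have a smooth boundary. The data distribution $\mu$ has a smooth positive density $\rho$ on $M$. The continuum object behind spectral clustering is
\[
\mathcal L\psi=-\rho^{-1}\dv(\rho\nabla\psi),
\]
with Neumann boundary conditions. Its eigenvalues are $0=\lambda_1\le\lambda_2\le\cdots$, and $\psi_1,\psi_2,\ldots$ are smooth eigenfunctions, orthonormal in $L^2(\mu)$. We write $E_q$ for the eigenspace of $\lambda_q$, and
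$\kappa_q=1+\max_{\lambda_a\ne\lambda_q}|\lambda_a-\lambda_q|^{-1}$.
The Euclidean norm is $|\cdot|$, the norm of $L^2(\mu)$ is $\|\cdot\|_\mu$, and $(\cdot)_+=\max(\cdot,0)$. The anchors are $c_1,\ldots,c_m$, with repetitions allowed.

\subsection{Convergence of Graph Laplacians}
Burago, Ivanov and Kurylev \cite{BIK} treat arbitrary nets of a manifold. They need volume weights for the points and a bandwidth much larger than the spacing. Random samples are treated in \cite{GGHS}, and manifolds with boundary in \cite{PH}. On closed manifolds, Garc\'ia Trillos, Li and Venkatraman \cite{GLV} obtain the rate $n^{-2/(d+4)}$, up to logarithms, with graphs of degree about $n^{4/(d+4)}$. They show that it is minimax when eigenfunctions are measured in $H^1$. Finer asymptotics appear in \cite{CLT,BP}. Armstrong and Venkatraman \cite{AV} reach bounded average degree for Poisson points in Euclidean domains by homogenization. In all these works the metric is fixed before the samples are drawn.

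\subsection{Anchor Graphs and Finite Volumes}
Shen and Wu \cite{Roseland} prove spectral convergence for i.i.d.\ landmarks independent of the data, with many landmarks per neighborhood. Their limit depends on the landmark density. De Kergorlay and Higham \cite{KH} prove consistency for randomly subsampled anchors. Zhang, Tsang and Kwok \cite{ZTK} bound the Nystr\"om error of a fixed kernel by the quantization error. Theorem \ref{thm:main} is in that spirit, but concerns a differential operator. Mordant and Zhang \cite{MZ} study Laplacians weighted by quadratically regularized transport plans.

The closest mathematical idea is the two-point finite volume scheme \cite{EGH}, which is consistent on irregular Voronoi meshes. See \cite{DN} for its second-order accuracy on classes of planar meshes. In flat space our graph formally reduces to this scheme when the regularization vanishes.

\begin{remark}
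Several ingredients are borrowed. The Jacobians in Lemma \ref{lem:jac} are known \cite{Sparsemax}, as is the fact that the Hessian of semi-discrete transport is a graph Laplacian \cite{KMT}. Lemma \ref{lem:seg} adapts the translation estimate of \cite{EGH}. Lemma \ref{lem:abs} is a residual bound of Kato--Temple type, and Lemma \ref{lem:unif} uses standard bracketing. Our contribution is to take the Jacobian as the graph, and to control its error by the objective alone and uniformly over what is learned.
\end{remark}

\section{Methodology}
Section \ref{sec:problem} recalls the anchor problem, and Section \ref{sec:lap} defines the graph. Section \ref{sec:main} treats arbitrary anchors, Section \ref{sec:learned} treats learned features, and Section \ref{sec:collapse} returns to the collapse.

\subsection{Revisit the Anchor Problem}\label{sec:problem}
For a point $z$ and a parameter $\gamma>0$, let $p(z)$ attain
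\begin{equation}\label{eq:Phi}
\Phi(z)=\min_{p\ge0,\ \sum_jp_j=1}\ \sum_jp_j|z-c_j|^2+\gamma\,\ell(p).
\end{equation}
We consider the two regularizers discussed in \cite{AnchorGAE}, shifted by constants.

\textit{\textbf{Quadratic Case:}} Here $\ell(p)=\sum_jp_j^2$. The solution is the sparse vector
\begin{equation}\label{eq:sparse}
p_j(z)=\frac{(\alpha(z)-|z-c_j|^2)_+}{2\gamma},
\end{equation}
where $\alpha(z)$ makes the entries sum to one.

\textit{\textbf{KL Case:}} Here $\ell(p)=1+\sum_jp_j\log(mp_j)$. The solution is
\begin{equation}\label{eq:soft}
p_j(z)=\frac1m\exp\Big(\frac{\Phi(z)-\gamma-|z-c_j|^2}{\gamma}\Big).
\end{equation}
These are untruncated Gaussian anchor weights, and they also have the form of the AnchorGAE decoder.

Following \cite{CAN}, AnchorGAE uses the quadratic case and tunes $\gamma$ for each sample so that the number of neighbors is fixed. Our first change is that \textbf{all samples share the same $\gamma$}.

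\subsection{Anchor-Independent Bipartite Laplacian}\label{sec:lap}
Give the edge between $z$ and $c_j$ the weight
\[
s_j(z)=\mathbf 1\{p_j(z)>0\}\quad\text{(quadratic case)},\qquad s_j(z)=2p_j(z)\quad\text{(KL case)}.
\]
This is the second change: \textbf{the sparse graph is unweighted}, and the probabilities serve only for masses and interpolation.

Given features $z_1,\ldots,z_n$, put $B_{ij}=p_j(z_i)$ and $S_{ij}=s_j(z_i)$, and discard unused anchors. Let $\bm D_v$ and $\bm D_u$ be the diagonal matrices of row and column sums of $\bm S$, and let $\bm\Delta$ be that of the column sums of $\bm B$. Define
\begin{equation}\label{eq:L}
\bm L=\gamma^{-1}\bm\Delta^{-1}\big(\bm D_u-\bm S^T\bm D_v^{-1}\bm S\big),
\end{equation}
with eigenvalues $\hat\sigma_1\le\hat\sigma_2\le\cdots$. In the KL case $\bm L=\frac2\gamma(\bm I-\bm\Delta^{-1}\bm B^T\bm B)$, which is the usual anchor Laplacian. A vector $g\in\R^m$ on the anchors is carried to the data by $Bg(z)=\sum_jp_j(z)g_j$. When each sample has boundedly many neighbors, a product with $\bm B$, $\bm B^T$ or $\bm L$ costs $\mathcal O(n)$. Finding the neighbors by brute force costs $\mathcal O(nm)$, as in \cite{AnchorGAE}.

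To write the associated forms, let $w_{jl}=s_js_l/(\gamma\sum_{j'}s_{j'})$, and let $\bar g(z)$ be the mean of $g$ with weights $s_j(z)$. Set
\[
\Gamma_z(g,g')=\frac1\gamma\sum_js_j(g_j-\bar g)(g'_j-\bar g')=\frac12\sum_{j,l}w_{jl}(g_j-g_l)(g'_j-g'_l),
\]
\begin{equation}\label{eq:forms}
\E(g,g')=\int\Gamma_x(g,g')\,d\mu,\qquad \langle g,g'\rangle=\int\sum_jp_j(x)g_jg'_j\,d\mu .
\end{equation}
We abbreviate $\Gamma_z(g)=\Gamma_z(g,g)$, $\E(g)=\E(g,g)$ and $\|g\|^2=\langle g,g\rangle$. Let $\sigma_1\le\sigma_2\le\cdots$ be the eigenvalues of $\E$ with respect to $\langle\cdot,\cdot\rangle$. If $\mu$ is replaced by the empirical measure, they become the eigenvalues of $\bm L$.

\subsection{The Objective Bounds the Spectral Error}\label{sec:main}
Let $\nu=\max_j\dist(c_j,M)$ and $k=\max_{x\in M}\sum_js_j(x)$. Thus $k$ is the largest number of neighbors in the quadratic case, and $k=2$ in the KL case.

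\begin{assumption}\label{as:near}
The anchors satisfy $k\nu^2\le\gamma$.
\end{assumption}

This is no restriction for anchors on $M$. We allow $\nu>0$ because centroids leave a curved manifold slightly. In the quadratic case $\alpha\ge2\gamma/k>\nu^2$, so every anchor has positive mass. Define
\begin{equation}\label{eq:J}
\J=\int_M\Phi\,d\mu+\int_{\partial M}\Phi+\nu ,
\end{equation}
where the second integral uses surface measure. For anchors on a closed manifold, $\J$ is exactly the population objective of the anchor problem.

\begin{theorem}\label{thm:main}
For every $q$ there is a constant $C$, depending only on $(M,\mu,q)$, with the following property. In both cases, for every $m$, every $\gamma>0$, and all anchors that satisfy Assumption \ref{as:near} and $\J\le1/C$, we have $m\ge q$ and
\[
|\sigma_q-\lambda_q|\le C\J .
\]
Every unit eigenvector $g$ for $\sigma_q$ satisfies $\dist_{L^2(\mu)}(Bg,E_q)\le C\kappa_q\sqrt{\J}$.
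\end{theorem}

The anchors may coincide, line up or leave holes, and $\sqrt\gamma$ may be far below their spacing. The linear dependence on $\J$ is optimal (Remark \ref{rem:sharp}).

\begin{remark}
Let $M$ be closed. Alternate between solving \eqref{eq:Phi} and moving each anchor to a point of $M$ nearest to its weighted centroid. Neither step increases $\J$, so the error bound never gets worse. In the quadratic case $\Phi(x)\le\min_j|x-c_j|^2+\gamma$. Hence $m$ initial anchors drawn from $\mu$, with $\gamma=m^{-2/d}$, give an error $\mathcal O(m^{-2/d})$ in probability, uniformly over all iterations.
\end{remark}

\subsection{Learned Anchors and Learned Features}\label{sec:learned}
Let $\mathcal F$ be a class of smooth encoders $f:M\to\R^{D'}$ of \emph{bounded geometry}. This means that derivatives of each order are bounded uniformly over $\mathcal F$, and that $|f(x)-f(y)|/|x-y|$ has a positive lower bound over $\mathcal F$. The number of parameters is not restricted. We write $\lambda_q(f)$, $E_q(f)$ and $\kappa_q(f)$ for the spectral data of $f(M)$ with the image of $\mu$.

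Anchors in $\R^{D'}$ are called \emph{$(K,h)$-regular} for $f$ if three conditions hold:
\begin{enumerate}
\item every point of $f(M)$ is within $Kh$ of an anchor;
\item every ball of radius $h$ contains at most $K$ anchors;
\item every anchor is within $Kh^2$ of $f(M)$.
\end{enumerate}
No separation is required. For fixed $K$, the number $m$ is of order $h^{-d}$.

\begin{theorem}\label{thm:sample}
There is a constant $C$, depending only on $(M,\mu,\mathcal F,q)$, with the following property. Let $x_1,\ldots,x_n$ be i.i.d.\ from $\mu$, with $n\ge3$. Use the quadratic case with $z_i=f(x_i)$ and $\gamma=h^2$. For $K\ge2$ put $C_K=CK^C$ and $\delta=\sqrt{\log n/(nh^d)}$, and suppose that $h+\delta\le1/C_K$.

(a) With probability at least $1-n^{-2}$, the following holds simultaneously for all $f\in\mathcal F$ and all anchors that are $(K,h)$-regular for $f$. Every sample has at most $C_K$ neighbors,
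\[
|\hat\sigma_q-\lambda_q(f)|\le C_K(h^2+\delta),
\]
and each unit eigenvector $\hat g$ for $\hat\sigma_q$ has $B\hat g$ within $L^2$ distance $C_K\kappa_q(f)(h+\delta)$ of $E_q(f)$.

(b) If such an encoder and anchors are chosen independently of the samples, then for $0<\epsilon<1$, with probability at least $1-\epsilon-n^{-2}$,
\[
|\hat\sigma_q-\lambda_q(f)|\le\frac{C_K}{\epsilon}\Big(h^2+\frac1{nh^d}+\frac1{\sqrt n}\Big).
\]
\end{theorem}

For fixed $K$, the choice $h=(\log n/n)^{1/(d+4)}$ in (a) gives the eigenvalue rate $(\log n/n)^{2/(d+4)}$. This is the exponent of \cite{GLV}, now with $\mathcal O(n)$ edges, with a boundary allowed, and with a metric learned from the same data. If the learning uses a separate part of the data, then $h=n^{-1/(d+2)}$ in (b) gives the faster rate $n^{-2/(d+2)}+n^{-1/2}$. Our eigenvector bound is weaker than that of \cite{GLV}.

\subsection{Can the Graph Still Collapse?}\label{sec:collapse}
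For $f\in\mathcal F$, the eigenvalues $\lambda_q(f)$ and $\lambda_q$ are comparable. Theorem \ref{thm:sample} therefore shows that, for small $h+\delta$, no round of training within its hypotheses creates more components than $M$ has. A ReLU network need not belong to such a class. The following bound needs no smoothness and no data model.

\begin{theorem}\label{thm:lip}
In the quadratic case, take any features, any anchors and any $\gamma>0$. Let $k$ be the largest number of neighbors of a sample, and let $r^2=2\max_i\Phi(z_i)$. Let $\bm W$ be a symmetric stochastic $n\times n$ matrix such that $W_{ii'}>0$ only if $|z_i-z_{i'}|\le\gamma/(3kr)$. If $\omega_1\le\omega_2\le\cdots$ are the eigenvalues of $\bm I-\bm W$, then
\[
\gamma\hat\sigma_q\ge\omega_q/8
\]
for every $q$ for which both sides are defined.
\end{theorem}

For a $\Lambda$-Lipschitz encoder, $\bm W$ can be any symmetric walk on the neighborhood graph of the raw data at radius $\gamma/(3\Lambda kr)$. The learned graph then has no more components than this raw graph.

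\section{Examples}\label{sec:examples}
We run no numerical experiments. Instead, we undo each of the two changes and compute the outcome exactly.

\subsection{Why Not Fix the Number of Neighbors?}
With sparsity $k$, AnchorGAE takes $p_j$ proportional to $(d_{k+1}-|z-c_j|^2)_+$, where $d_{k+1}$ is the $(k+1)$-th smallest squared distance to an anchor.

\begin{proposition}\label{prop:k}
Place $k$ anchors on each of $m/k\ge2$ distinct sites. Suppose that every sample has a unique nearest site and every site is nearest to some sample. Then the AnchorGAE graph has $m/k$ components. If each site is the mean of its samples, the configuration is a fixed point of the anchor update of \cite{AnchorGAE}.
\end{proposition}
\begin{proof}
Each sample gives weight $1/k$ to the anchors on its nearest site and zero to all others. Both claims follow.
\end{proof}

If the sites are $(K,h)$-regular, these anchors are $(kK,h)$-regular. So the very anchors that shatter the fixed-$k$ graph give the correct spectrum in \eqref{eq:L}.

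\subsection{Why Not Keep the Weights?}
Keep the shared $\gamma$ in the quadratic case, but use $s_j=\phi(p_j)$. Here $\phi(0)=0$, and $\phi$ is positive and nondecreasing on $(0,1]$.

\begin{proposition}\label{prop:w}
Let $M$ be a round circle of length one with uniform $\mu$. Place $t$ anchors on each of $m_0$ equally spaced sites, and let $\gamma\le m_0^{-2}/4$. As $m_0\to\infty$ with $t$ fixed,
\[
\sigma_2\to2I_t\lambda_2,\qquad I_t=\int_0^1\Big(\frac1{\phi(P/t)}+\frac1{\phi((1-P)/t)}\Big)^{-1}dP .
\]
Moreover, $I_1=I_2$ only if $\phi$ is constant on $(0,1)$.
\end{proposition}
\begin{proof}
Since $\alpha\le\frac34m_0^{-2}$, for large $m_0$ each point is linked to at most two sites. Where there are two, let their total probabilities be $P$ and $1-P$. By \eqref{eq:sparse}, the difference of the squared distances is $2\gamma(2P-1)/t$. Its derivative in arclength has size $(2+o(1))/m_0$, so $d\mu=(1+o(1))(2\gamma m_0/t)\,dP$.

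On vectors that are constant on each site, the forms are therefore those of a cycle with masses $1/m_0$ and conductances $(2+o(1))m_0I_t$. Its second eigenvalue tends to $2I_t\cdot4\pi^2$. The vectors with zero sum on each site form the complementary invariant subspace. Their Rayleigh quotients are at least a constant times $\phi(1/t)/\gamma$, which tends to infinity.

Finally, by monotonicity $I_1=I_2$ forces $\phi(P)=\phi(P/2)$ for almost every $P$. Hence $\phi$ is constant on $(0,1)$.
\end{proof}

The usual choice $\phi(p)=p$ gives $I_t=1/(6t)$, so merely listing each anchor twice halves the limiting eigenvalue.

\begin{remark}\label{rem:sharp}
Take the unweighted graph with $t=1$, and let $\gamma\to0$. The conductances tend to the reciprocal chord length $\pi/\sin(\pi/m_0)$, so $\sigma_2\to4\pi m_0\sin(\pi/m_0)$. For large $m_0$, both $\lambda_2-\sigma_2$ and $\J$ are then of exact order $m_0^{-2}$. Hence the order in Theorem \ref{thm:main} is attained.
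\end{remark}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof1}
In Lemmas \ref{lem:jac}--\ref{lem:seg}, $C$ depends only on $(M,\mu)$, and $C_N$ may also depend on an integer $N$. For $x\in M$ let $u_j=c_j-x$, and let $P_x$ be the projection onto the tangent space. Put
\[
r^2=2\max_M\Phi,\qquad \|g\|_1^2=\E(g)+\|g\|^2,\qquad Bc=\sum_jp_jc_j .
\]
For $v\in\R^D$, the vector $v\cdot c\in\R^m$ has entries $v\cdot c_j$. In both cases
\begin{equation}\label{eq:basic}
\sum_jp_j|u_j|^2\le\Phi,\qquad \sum_js_j|u_j|^2\le2k\Phi,\qquad \gamma p_j\le\Phi s_j .
\end{equation}
The last two bounds use $\alpha=\Phi+\gamma\sum_jp_j^2\le2\Phi$ in the quadratic case, and $\Phi\ge\gamma$ in the KL case. It follows that $|Bc-x|\le r$ and
\begin{equation}\label{eq:lump}
0\le\|g\|^2-\|Bg\|_\mu^2\le\int\sum_jp_j(g_j-\bar g)^2\,d\mu\le r^2\E(g).
\end{equation}
The function $\sqrt\Phi$ is a minimum of $1$-Lipschitz functions. Integrating near its maximum gives $r^2\min(r,1)^d\le C\J$. We may therefore take $r$ and $\nu$ as small as needed.

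We also use two consequences of compactness and smoothness. First, $|(I-P_x)(y-x)|\le C|y-x|^2$ for $x,y\in M$. Second, there is $r_0\in(0,1)$ such that $|y-y'|\le2|P_x(y-y')|$ whenever $y,y'\in M$ are within $2r_0$ of $x$. We assume $r,\nu\le r_0$.

The first lemma explains the choice of edge weights.

\begin{lemma}\label{lem:jac}
The map $p$ is locally Lipschitz, and $\Phi$ is $C^1$ with ambient gradient $2(z-Bc(z))$. Along any $C^1$ curve $z(t)$, whenever $p(z(t))$ is differentiable,
\begin{equation}\label{eq:jac}
\frac d{dt}Bg(z(t))=\Gamma_{z(t)}(g,\dot z\cdot c).
\end{equation}
In particular, $\nabla p_j=\sum_lw_{jl}P_x(c_j-c_l)$ almost everywhere on $M$.
\end{lemma}
\begin{proof}
The vector $p(z)$ is the projection onto the simplex, or the softmax, of an affine function of $z$. So it is Lipschitz, and the envelope theorem gives $\nabla\Phi$. It remains to show that $\dot p_j=\gamma^{-1}s_j\,\dot z\cdot(c_j-\bar c)$, where $\bar c$ is the $s$-weighted mean of the anchors. In the KL case this is direct differentiation.

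In the quadratic case, if $p_j=0$ then $p_j$ is at a minimum and $\dot p_j=0$. If $p_j>0$ then $2\gamma\dot p_j=\dot\alpha-2\dot z\cdot(z-c_j)$. The identity $\sum_j\dot p_j=0$ gives $\dot\alpha=2\dot z\cdot(z-\bar c)$, and the formula follows.
\end{proof}

For small $\gamma$ the weights $w_{jl}$ are huge on thin layers whose shape is unknown. The next lemma controls their total effect without looking at these layers.

\begin{lemma}\label{lem:four}
Let $F(x)=\sum_{j,l}w_{jl}(|u_j|^2+|u_l|^2)|c_j-c_l|^2$. Then $\int F\,d\mu\le C\J$.
\end{lemma}
\begin{proof}
Let $\tau_j=P_xu_j$, and consider the Lipschitz tangent field $X=\sum_jp_j|\tau_j|^2\tau_j$. The fields $\tau_j$ and their derivatives are bounded by $C$. Thus $|X|\le C\Phi$, and Lemma \ref{lem:jac} gives
\[
\dv X=\frac12\sum_{j,l}w_{jl}\big(|\tau_j|^2\tau_j-|\tau_l|^2\tau_l\big)\cdot(\tau_j-\tau_l)+\mathcal O(\Phi).
\]
For any vectors $a$ and $b$,
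\[
2(|a|^2a-|b|^2b)\cdot(a-b)=(|a|^2+|b|^2)|a-b|^2+(|a|^2-|b|^2)^2 .
\]
Hence $F_0:=\sum_{j,l}w_{jl}(|\tau_j|^2+|\tau_l|^2)|\tau_j-\tau_l|^2\le4\dv X+C\Phi$. The divergence theorem and $|X|\le C\Phi$ now give $\int F_0\,d\mu\le C\J$.

If $|u_j|,|u_l|\le r_0$, comparison with the nearest points of $M$ gives $|u_j|\le2|\tau_j|+3\nu$ and $|c_j-c_l|\le2|\tau_j-\tau_l|+6\nu$. Since $\sum_lw_{jl}=s_j/\gamma$, these pairs contribute to $F$ at most
\[
CF_0+C\frac{\nu^2}\gamma\sum_js_j(|u_j|^2+\nu^2)\le C(F_0+\Phi+\nu),
\]
by \eqref{eq:basic} and Assumption \ref{as:near}. In the quadratic case no other pair contributes. In the KL case, \eqref{eq:soft} shows that the anchors with $|u_j|>r_0$ have total probability at most $e^{-r_0^2/(2\gamma)}$. The remaining pairs therefore contribute at most $C\gamma^{-1}e^{-r_0^2/(2\gamma)}\le C\gamma\le C\Phi$.
\end{proof}

Extend each $\psi_a$ to a compactly supported smooth function $\Psi_a$ on $\R^D$ whose ambient gradient equals $\nabla\psi_a$ on $M$. To do so, extend slightly across $\partial M$, compose with the nearest-point projection, and cut off. Let $v_a=(\Psi_a(c_j))_{j\le m}$. These vectors are approximate eigenvectors.

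\begin{lemma}\label{lem:cons}
For $a,b\le N$ and all $g\in\R^m$,
\begin{align}
\int\sum_jp_j(v_{a,j}-\psi_a(x))^2\,d\mu&\le C_N\J,\label{eq:c0}\\
|\E(v_a,g)-\lambda_a\langle v_a,g\rangle|&\le C_N\sqrt\J\,\|g\|_1,\label{eq:c1}\\
|\langle v_a,v_b\rangle-\mathbf 1_{a=b}|+|\E(v_a,v_b)-\lambda_a\mathbf 1_{a=b}|&\le C_N\J.\label{eq:c2}
\end{align}
\end{lemma}
\begin{proof}
Inequality \eqref{eq:c0} follows from \eqref{eq:basic}, since $\Psi_a$ is Lipschitz. Define the Taylor remainder $e_a(x)\in\R^m$ by
\[
e_{a,j}=\Psi_a(c_j)-\Psi_a(x)-\nabla\Psi_a(x)\cdot u_j .
\]
Then $|e_{a,j}|\le C_N|u_j|^2$ and $|e_{a,j}-e_{a,l}|\le C_N(|u_j|+|u_l|)|c_j-c_l|$. Lemma \ref{lem:four} gives $\int\Gamma_x(e_a)\,d\mu\le C_N\J$. The form $\Gamma_x$ ignores constant vectors, so \eqref{eq:jac} gives
\[
\Gamma_x(v_a,g)=\nabla\psi_a\cdot\nabla Bg+\Gamma_x(e_a,g).
\]
Green's formula and the Neumann condition now yield
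\begin{equation}\label{eq:green}
\E(v_a,g)=\lambda_a\int\psi_a\,Bg\,d\mu+\int\Gamma_x(e_a,g)\,d\mu .
\end{equation}
Together with \eqref{eq:c0} and the Cauchy--Schwarz inequality, this proves \eqref{eq:c1}.

For \eqref{eq:c2} we need a cancellation. For every $C^1$ map $Y:M\to\R^D$,
\begin{equation}\label{eq:cancel}
\Big|\int Y\cdot(Bc-x)\,d\mu\Big|\le C\|Y\|_{C^1}\J .
\end{equation}
Indeed, the tangential part of $Bc-x$ is $-\frac12\nabla(\Phi|_M)$, which we integrate by parts. The normal part has size at most $C(\Phi+\nu)$.

Expand $\Psi_b$ and $\Psi_a\Psi_b$ to first order around $x$. By \eqref{eq:basic} and \eqref{eq:cancel}, both $\int\psi_aBv_b\,d\mu$ and $\langle v_a,v_b\rangle$ equal $\mathbf 1_{a=b}$ up to $C_N\J$. In view of \eqref{eq:green}, it remains to bound the integral of
\[
\Gamma_x(e_a,v_b)=\Gamma_x(e_a,e_b)+\Gamma_x(e_a,\nabla\psi_b\cdot c).
\]
The first term contributes at most $C_N\J$. For the second, let $H=\sum_jp_je_{a,j}$, so that $|H|\le C_N\Phi$. The derivative of $e_{a,j}$ in a tangent direction $v$ is $-(\nabla^2\Psi_a\,v)\cdot u_j$. The product rule and \eqref{eq:jac} therefore give
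\[
\Gamma_x(e_a,\nabla\psi_b\cdot c)=\nabla\psi_b\cdot\nabla H+(\nabla^2\Psi_a\nabla\psi_b)\cdot(Bc-x).
\]
The first term on the right integrates to $\lambda_b\int\psi_bH\,d\mu$, and the second is covered by \eqref{eq:cancel}. Both integrals have size at most $C_N\J$.
\end{proof}

The next lemma excludes spurious small eigenvalues.

\begin{lemma}\label{lem:seg}
If $z:[0,1]\to M$ is a $C^2$ curve with $|\dot z|,|\ddot z|\le R$, where $R\ge r$, then
\begin{equation}\label{eq:seg}
|Bg(z(1))-Bg(z(0))|^2\le4R^2\int_0^1\Gamma_{z(t)}(g)\,dt .
\end{equation}
Moreover, if $\lambda_{N+1}>0$, then for every $g$,
\begin{equation}\label{eq:coer}
\|g\|\le C\big(r+\lambda_{N+1}^{-1/2}\big)\|g\|_1+\sum_{a\le N}|\langle g,v_a\rangle|+C_N\sqrt\J\,\|g\| .
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:jac} and the Cauchy--Schwarz inequality, the left side of \eqref{eq:seg} is at most $\int\Gamma_z(g)\,dt\cdot\int\Gamma_z(\dot z\cdot c)\,dt$. Applying \eqref{eq:jac} to the coordinates of the anchors gives $\Gamma_z(\dot z\cdot c)=\dot z\cdot\frac d{dt}Bc$. Thus
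\[
\int_0^1\Gamma_z(\dot z\cdot c)\,dt=\int_0^1|\dot z|^2dt+\big[\dot z\cdot(Bc-z)\big]_0^1-\int_0^1\ddot z\cdot(Bc-z)\,dt\le4R^2 .
\]

Fix a finite atlas of cubes, where a boundary chart meets $\partial M$ in its bottom face, and a subordinate partition of unity. Apply \eqref{eq:seg} to coordinate segments and integrate over their starting points. Near the support of each partition function, this gives
\[
\|Bg(\cdot+y)-Bg\|_{L^2}\le Cr\,\E(g)^{1/2}\qquad\text{for all }y\in[0,r]^d .
\]
Average these translates against a smooth probability kernel at scale $r$. The average is within $Cr\,\E(g)^{1/2}$ of $Bg$. Its gradient has norm at most $C\E(g)^{1/2}$, because the gradient of the kernel has integral zero and $L^1$ norm $C/r$. Gluing the charts gives $G\in H^1(M)$ with
\[
\|G-Bg\|_\mu\le Cr\|g\|_1,\qquad\|\nabla G\|_\mu\le C\|g\|_1 .
\]
So the part of $Bg$ orthogonal to $\psi_1,\ldots,\psi_N$ has norm at most $C(r+\lambda_{N+1}^{-1/2})\|g\|_1$. By \eqref{eq:c0}, each coefficient $\int\psi_aBg\,d\mu$ differs from $\langle g,v_a\rangle$ by at most $C_N\sqrt\J\|g\|$. Now \eqref{eq:lump} gives \eqref{eq:coer}.
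\end{proof}

The last lemma is linear algebra. It applies to any positive semidefinite form $\E$ and any inner product on $\R^m$.

\begin{lemma}\label{lem:abs}
Let $N\ge q$. Suppose that vectors $v_1,\ldots,v_N$ satisfy:
\begin{enumerate}
\item[(A)] the left side of \eqref{eq:c2} is at most $\varepsilon_1$ for all $a,b$;
\item[(B)] the left side of \eqref{eq:c1} is at most $\varepsilon_2\|g\|_1$ for all $a$ and $g$;
\item[(C)] $\E(g)\ge2(\lambda_q+1)\|g\|^2$ for every $g$ orthogonal to all $v_a$.
\end{enumerate}
There is $C'$, depending only on $N$ and an upper bound for $\lambda_N$, such that the following holds if $\varepsilon_1+\varepsilon_2\le1/C'$. We have $|\sigma_q-\lambda_q|\le C'(\varepsilon_1+\varepsilon_2^2)$, and every unit eigenvector for $\sigma_q$ lies within $C'\kappa_q(\varepsilon_1+\varepsilon_2)$ of $\operatorname{span}\{v_a:\lambda_a=\lambda_q\}$.
\end{lemma}
\begin{proof}
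By (A), the span $\mathcal V$ of the $v_a$ has dimension $N$, and the eigenvalues of $\E$ on $\mathcal V$ are $\lambda_a+\mathcal O(\varepsilon_1)$. The min--max principle gives the upper bound for $\sigma_q$.

Write $g=v+g'$ with $v\in\mathcal V$ and $g'\perp\mathcal V$. By (B) and (C),
\begin{equation}\label{eq:cross}
|\E(v,g')|\le C'\varepsilon_2\|v\|\,\E(g')^{1/2}.
\end{equation}
Hence
\[
\E(g)\ge\E(v)-C'\varepsilon_2^2\|v\|^2+\tfrac12\E(g')\ge\E(v)-C'\varepsilon_2^2\|v\|^2+(\lambda_q+1)\|g'\|^2 .
\]
The right side is block diagonal, and min--max gives the lower bound.

Now let $g$ be a unit eigenvector for $\sigma_q\le\lambda_q+1$. Testing its equation against $g'$ gives $\frac12\E(g')\le\E(g')-\sigma_q\|g'\|^2=-\E(v,g')$. By \eqref{eq:cross}, $\|g'\|\le C'\varepsilon_2$. Condition (B) gives $|\sigma_q-\lambda_a||\langle g,v_a\rangle|\le C'\varepsilon_2$, and the coefficient of $v_a$ in $v$ is $\langle g,v_a\rangle+\mathcal O(\varepsilon_1)$. This proves the claim if $|\sigma_q-\lambda_q|\le1/(2\kappa_q)$. Otherwise $\kappa_q(\varepsilon_1+\varepsilon_2)$ is bounded below, and the claim is trivial.
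\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The first constant in \eqref{eq:coer} does not depend on $N$. Choose $N\ge q$ large, and then require $\J$ to be small, so that \eqref{eq:coer} implies (C). Lemma \ref{lem:cons} gives (A) and (B) with $\varepsilon_1=C_N\J$ and $\varepsilon_2=C_N\sqrt\J$. Lemma \ref{lem:abs} proves the eigenvalue bound. The eigenvector bound follows because $\|Bg\|_\mu\le\|g\|$ and, by \eqref{eq:c0}, $\|Bv_a-\psi_a\|_\mu\le C_N\sqrt\J$.
\end{proof}

\section{Proofs of Theorems \ref{thm:sample} and \ref{thm:lip}}
We apply Section \ref{sec:proof1} to $f(M)$, and keep the symbol $\mu$ for the image measure. The constants there depend only on bounds for the charts, the density, the two geometric inequalities, the eigenvalues, and the $C^3$ norms of $\Psi_1,\ldots,\Psi_N$. These bounds are uniform over $\mathcal F$, by bounded geometry, min--max and elliptic regularity.

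Below, $C_K$ denotes varying constants of the form $CK^C$. For regular anchors and $\gamma=h^2$ we have
\[
r\le2Kh,\qquad k\le C_K,\qquad m\le C_Kh^{-d},\qquad\J\le C_Kh^2 .
\]
Assumption \ref{as:near} holds once $h\le1/C_K$. Write $j\sim l$ if $|c_j-c_l|\le4Kh$. For all other pairs, $w_{jl}$ vanishes on $f(M)$.

\begin{lemma}\label{lem:local}
For regular anchors, $\int p_j\,d\mu\ge h^d/C_K$ and $h^{d-2}\sum_{j\sim l}(g_j-g_l)^2\le C_K\E(g)$.
\end{lemma}
\begin{proof}
The set $U_j=\{z\in f(M):|z-c_j|^2\le\gamma/k\}$ has measure at least $h^d/C_K$, since $\nu\le Kh^2$. On it $p_j\ge1/(2k)$, because $\alpha\ge2\gamma/k$. This proves the first claim. It also shows that $|g_j-Bg(z)|^2\le2\gamma\Gamma_z(g)$ on $U_j$.

For $j\sim l$, draw independent points uniformly from $U_j$ and $U_l$ in a common chart, and apply \eqref{eq:seg} to the coordinate segment between them. At each time, the point on the segment has density at most $C_Kh^{-d}$. Averaging gives
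\[
(g_j-g_l)^2\le C_Kh^{2-d}\int_{|z-c_j|\le C_Kh}\Gamma_z(g)\,d\mu .
\]
Each point lies in at most $C_K$ of these regions, so summation proves the second claim.
\end{proof}

Let $\mu_n$ be the empirical measure. The following lemma is what allows the encoder and the anchors to depend on the samples.

\begin{lemma}\label{lem:unif}
With probability at least $1-n^{-2}$, for all $f\in\mathcal F$, all regular anchors and all $j,l$,
\[
\Big|\int p_j\,d(\mu_n-\mu)\Big|+\gamma\Big|\int w_{jl}\,d(\mu_n-\mu)\Big|\le C_Kh^d(h^2+\delta).
\]
\end{lemma}
\begin{proof}
By \eqref{eq:sparse}, $s_j(z)=1$ if and only if $T_j(z)<2\gamma$, where
\[
T_j(z)=\sum_l\big(|z-c_j|^2-|z-c_l|^2\big)_+ .
\]
We first show that few points lie near this threshold:
\begin{equation}\label{eq:strip}
\mu\{|T_j-2\gamma|\le\beta\}\le C_Kh^{d-2}\beta\qquad\text{for }0<\beta\le\gamma/2 .
\end{equation}
Every point of $f(M)$ with $T_j\le3\gamma$ is within $2Kh$ of $c_j$. The function $T_j$ is convex on $\R^{D'}$, vanishes at $c_j$, and is $C_Kh$-Lipschitz within distance $C_Kh$ of $c_j$.

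Let $z(t)$, $0\le t\le C_Kh$, be a coordinate ray from a point of $f(M)$ nearest to $c_j$. Then $|t\dot z-(z-c_j)|\le C_Kh^2$. By convexity, the derivative of $T_j$ at $z$ in the direction $z-c_j$ is at least $T_j(z)$. So for almost every $t$,
\[
t\,\frac d{dt}T_j(z(t))\ge T_j(z(t))-C_Kh^3 .
\]
Once $T_j$ reaches $3\gamma/2$, it therefore increases at speed at least $h/C_K$. Each ray meets the set in \eqref{eq:strip} in length at most $C_K\beta/h$, and polar integration proves \eqref{eq:strip}.

Next partition $M$ into $\mathcal O(h^{-d})$ fixed cells of diameter at most $h$. For a cell $A$, list the anchors within $2Kh$ of $f(A)$. There are at most $C_K$ of them, and they determine $p$ and $w$ on $f(A)$. They also determine $T_j$ wherever the sum over the list is at most $3\gamma$.

In a chart, replace each listed function $|f(x)-c_j|^2$ by its Taylor polynomial of degree four at a fixed point of $A$, and round the coefficients to multiples of $h^5$. The error on $A$ is at most $h^4$. All resulting tuples of polynomials belong to a deterministic family of size at most $h^{-C_K}$.

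Define $\tilde p$, $\tilde w$ and $\tilde T$ from such a tuple by the same formulas. The threshold $\alpha$ is $1$-Lipschitz in the maximum norm of the squared distances, so $|p_j-\tilde p_j|\le h^2$. The sums defining $T_j$ change by at most $\beta=C_Kh^4$. Hence $w=\tilde w$ on $A$ outside
\[
Z=A\cap\bigcup_j\{|\tilde T_j-2\gamma|\le\beta\},
\]
and \eqref{eq:strip}, applied with $2\beta$, gives $\mu(Z)\le C_Kh^{d+2}$.

The functions $\mathbf 1_A$, $\mathbf 1_Z$, $\mathbf 1_A\tilde p_j$ and $\mathbf 1_A\gamma\tilde w_{jl}$ take values in $[0,1]$ and have variance at most $Ch^d$. Over all cells and tuples there are at most $n^{C_K}$ of them. By Bernstein's inequality and a union bound, with probability at least $1-n^{-2}$ all their empirical means are within $C_Kh^d\delta$ of their expectations. Passing back to $p_j$ and $\gamma w_{jl}$ adds at most $C_Kh^d(h^2+\delta)$ per cell. Since $f$ is bi-Lipschitz, each of these functions is supported on at most $C_K$ cells.
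\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sample}]
(a) By Lemmas \ref{lem:local} and \ref{lem:unif}, each empirical form in \eqref{eq:forms} differs from its population version by a relative error at most $C_K(h^2+\delta)$. Lemma \ref{lem:cons} then gives (A) and (B) for the empirical forms, with $\varepsilon_1=C_K(h^2+\delta)$ and $\varepsilon_2=C_K(h+\delta)$.

If $g$ is empirically orthogonal to all $v_a$, then $|\langle g,v_a\rangle|\le C_K(h^2+\delta)\|g\|$. So \eqref{eq:coer} gives (C), for an $N$ that does not depend on $f$ or $K$. We conclude by Lemma \ref{lem:abs}, as in the proof of Theorem \ref{thm:main}.

(b) Condition on the encoder and the anchors. The fluctuation in (B) is the centered empirical mean of the linear functional
\[
Y_z(g)=\Gamma_z(v_a,g)-\lambda_a(f)\sum_jp_j(z)v_{a,j}g_j .
\]
Since $\Gamma_z(v_a)\le C_K$ on $f(M)$, we have $\int Y_z(g)^2d\mu\le C_K\|g\|_1^2$. Summing over an orthonormal basis for $\|\cdot\|_1$ shows that the squared dual norm of the fluctuation has mean at most $C_Km/n$. The entries in (A) are averages of i.i.d.\ variables bounded by $C_K$. By Markov's inequality, with probability at least $1-\epsilon$ we may therefore take
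\[
\varepsilon_1\le\frac{C_K}\epsilon\big(h^2+n^{-1/2}\big),\qquad\varepsilon_2^2\le\frac{C_K}\epsilon\big(h^2+m/n\big).
\]
Condition (C) and the required smallness hold on the event in (a). Lemma \ref{lem:abs} and $m\le C_Kh^{-d}$ complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lip}]
Let $\beta=\gamma/(3kr)$. Since $r^2\ge\alpha\ge2\gamma/k$, we have $\beta<r$. We claim that two features $z,z'$ at distance at most $\beta$ share a neighbor. Let $c_j$ be an anchor nearest to $z$. For each neighbor $c_l$ of $z'$,
\[
|z'-c_j|^2-|z'-c_l|^2\le2\beta|c_j-c_l|\le2\beta(2r+\beta)<2\gamma/k .
\]
If $c_j$ were not a neighbor of $z'$, then $\alpha(z')\le|z'-c_j|^2$. By \eqref{eq:sparse}, each of the at most $k$ positive entries of $p(z')$ would be below $1/k$, which is impossible.

Use the empirical forms, and write $\|y\|_n^2=\frac1n\sum_iy_i^2$. Given $g$, let $y_i=\bar g(z_i)$. By the claim, $(y_i-y_{i'})^2\le2\gamma(\Gamma_{z_i}(g)+\Gamma_{z_{i'}}(g))$ whenever $W_{ii'}>0$. Also $p_j\le s_j$. These two facts give
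\[
\tfrac1n\,y^T(\bm I-\bm W)y\le2\gamma\E(g),\qquad\|g\|\le\|y\|_n+\sqrt{\gamma\E(g)} .
\]
Assume $\omega_q>0$. Requiring $y$ to be orthogonal to the first $q-1$ eigenvectors of $\bm I-\bm W$ imposes at most $q-1$ linear conditions on $g$. Under these conditions,
\[
\|g\|^2\le\big(\sqrt{2/\omega_q}+1\big)^2\gamma\E(g)\le8\gamma\E(g)/\omega_q,
\]
because $\omega_q\le2$. The min--max principle finishes the proof.
\end{proof}

\section{Conclusion}
We have shown that the anchors of a bipartite graph need not be random or evenly placed. With a shared regularization parameter and unweighted sparse edges, the objective used to learn the anchors also bounds the spectral error. The finite-sample guarantee survives when both the anchors and a smooth encoder are fitted to the same data, while a fixed number of neighbors or nonconstant monotone weights can destroy the independence from the anchors. The constants in Theorems \ref{thm:main} and \ref{thm:sample} depend on the manifold and its dimension. We do not prove that training keeps an encoder in a class of bounded geometry, or that the learned metric separates clusters better than the raw one. Both questions concern the encoder, and they remain open.

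\end{document}
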